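\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{define}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SLH}{\mathrm{SLH}}

\title{The Price of Simplicity: Optimal Approximation of\\ Hypergraphons by Simple Hypergraphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how large the Lipschitz constant $L$ of a simple hypergraphon must be for its $n$-vertex sample to match that of a general hypergraphon in total variation. Suppose that the target is $m$-uniform, has sparsity $\rho_n$, and uses latent variables on sets of up to $r\ge2$ vertices. When $\rho_nn^{m-r}\to\infty$, the optimal distance drops from one to zero at a sharp threshold for $\log L$. This threshold has order $n^{r-1}$ for step targets and $n^{r-1}\log(\rho_nn^{m-r})$ for smooth ones, and its exact constant solves a densest-subgraph problem. For nondegenerate targets we find the order of $\log L$ down to logarithmic degrees. We also show that no single test can reject the whole simple class once $L\gg n^2$, and that this second threshold is optimal.
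\end{abstract}

\section{Introduction}
Consider $n$ individuals who interact in groups of $m\ge3$. A general exchangeable model for the resulting hypergraph attaches a latent variable to every vertex, every pair, and so on up to sets of size $m-1$ \citep{aldous,elek,zhao}. A \emph{simple} hypergraphon keeps only the vertex variables. \citet{bala} develops an estimation theory for the class $\SLH(m,L)$ of simple $L$-Lipschitz hypergraphons, and supports this restriction by a result of \citet{kallenberg}: general hypergraphons can be approximated by simple ones. He points out that this result is existential and holds in a weak metric. He asks for a constructive version, in a stronger metric, that would identify the best approximation.

An example shows what is at stake. Let each pair be friends with probability $1/2$, and record the triples of mutual friends. Can these data be explained by traits of individuals alone? They can, if the traits are allowed to be long enough to store the coin flips for the pairs. Long traits must be packed into $[0,1]$, and this makes the hypergraphon rough. We therefore ask: \emph{how rough must a simple hypergraphon be before its $n$-vertex sample is indistinguishable from that of a given general hypergraphon?} For the friendship triples the answer is $L=2^{(1/2+o(1))n}$. It stays the same if each triple is recorded only with probability $\rho_n\gg1/n$.

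In this work we answer the question in total variation distance. Theorem~\ref{thm:main} gives the exact first-order asymptotics of $\log L$ for step and smooth targets, and an explicit random block model attains them. Theorem~\ref{thm:all} shows that every non-simple target requires an exponentially large $L$, unless the hypergraph is sparse. It also treats the sparse regime, where a nondegenerate target admits a polynomial $L$ if and only if the average degree is $O(\log n)$. Theorem~\ref{thm:test} concerns goodness of fit. It locates at $L\asymp n^2$ the point where a single test can no longer reject all of $\SLH(m,L)$.

The closest earlier work is as follows. The approximation results of \citet{kallenberg}, \citet{elek} and \citet{zhao} control patterns on a fixed number of vertices and are qualitative. The exponent $n/2$ in our example is familiar from induced-universal graphs \citep{moon,bollobas,alon}, where one asks only that each graph occur and there is no noise. Making variables conditionally independent at the least cost is the common information problem of \citet{wyner}. Our upper bound adapts the soft covering argument \citep{wyner,han,cuff}, with one constraint per subset as in the multiple-access setting of \citet{steinberg}. Our lower bound extracts common randomness in the spirit of \citet{gacs}. The classical theorems of this kind concern repeated uses of a source shared by a fixed number of parties. Here there is one sample, there are $n$ parties, and the answer is in general \emph{not} the total information divided by $n$. Entropies of exchangeable structures are studied by \citet{hatami} and \citet{ackerman}, and \citet{bubeck} find the dimension at which one particular latent space model imitates an Erd\H{o}s--R\'enyi graph. We know of no earlier bounds for the approximation problem considered here.

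\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\binom{V}{s}$ for the family of $s$-subsets of $V$. Tensors are bold and are indexed by $e\in\binom{[n]}m$. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure. Logarithms are natural, $H$ is Shannon entropy, and $\mathsf h$ is the binary entropy function. For a discrete random variable $Y$, the expression $\P(Y\mid Z)$ is its conditional mass function evaluated at $Y$. The integer $m\ge3$ and the target $f$ are fixed, and the constants $c,C>0$ may depend on them. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{Simple and General Hypergraphons}
\subsection{Hypergraphons and Their Depth}
\begin{define}[Hypergraphon and Sampling]
A hypergraphon is a Borel function $f$, with values in $[0,1]$, of coordinates $x_S\in[0,1]$ indexed by $\emptyset\ne S\subsetneq[m]$. It is required to be invariant under permutations of $[m]$. Let $X_S$, for $S\subset[n]$ with $1\le|S|<m$, be independent and uniform on $[0,1]$. Put $X[V]=(X_S)_{S\subseteq V}$ and $\F_e=f(X[e])$. Given $X$ and a sparsity $\rho=\rho_n\in(0,1]$, the entries $\A_e$ are independent $\mathrm{Bernoulli}(\rho\F_e)$ variables. The law of $\A$ is denoted by $P_f$.
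\end{define}
The \emph{depth} of $f$ is the least $r\ge1$ such that $f$ agrees a.e.\ with a function of $(x_S)_{|S|\le r}$. We always integrate out and discard the other coordinates. We set
\[
d_n=\rho_nn^{m-1},\qquad \lambda_n=\rho_nn^{m-r}.
\]
These are the orders of the number of hyperedges through a vertex and through an $r$-set. We call $f$ a \emph{step hypergraphon} if there is a partition of $[0,1]$ into finitely many intervals of positive length such that $f$ is constant on every product of these intervals.

\subsection{Block Models and Simple Lipschitz Hypergraphons}
A hypergraphon is \emph{simple} if it has depth one. A \emph{block model with $K$ blocks} is a simple step hypergraphon with $K$ intervals. The class $\SLH(m,L)$ consists of the simple $g$ with $|g(x)-g(x')|\le L\max_i|x_i-x_i'|$.
\begin{define}[Price of Simplicity]
For $\varepsilon\in(0,1)$, let
\[
L_n(f,\varepsilon)=\inf\{L\ge1:\ \TV(P_f,P_g)\le\varepsilon\text{ for some }g\in\SLH(m,L)\},
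\]
where both laws use the same $n$ and $\rho_n$. Let $K_n(f,\varepsilon)$ be the least number of blocks of a block model $g$ with $\TV(P_f,P_g)\le\varepsilon$.
\end{define}

\subsection{The Information in the Deepest Layer}
Let $f$ have depth $r\ge2$. Write $f=f(u,y,v)$, where $y=x_{[r]}$, $u=(x_S)_{S\subsetneq[r]}$, and $v$ collects the remaining coordinates. For an $r$-set $R$, listed in increasing order, we write correspondingly $X[R]=(u_R,X_R)$. We define a weight $\omega$ and a scale $\ell_n$ in two cases.
\begin{itemize}
\item If $f$ is a step hypergraphon, then $\omega(u,y)=-\log|\{y':f(u,y',\cdot)=f(u,y,\cdot)\}|$ and $\ell_n=1$.
\item If $f$ is Lipschitz, then $\omega(u,y)=1$ when $\partial_yf(u,y,v)$ exists and is nonzero for a set of $v$ of positive measure, and $\omega(u,y)=0$ otherwise. Here $\ell_n=\frac12\log\lambda_n$.
\end{itemize}
Let $w(x_1,\dots,x_r)$ be the average of $\omega$ over its non-vertex coordinates. It is symmetric, and measures the entropy, or the dimension, of the variable on an $r$-set with given vertex positions. Put
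\begin{equation}\label{eq:kappa}
\kappa(f)=\sup_{U\subseteq[0,1],\ |U|>0}\ \frac1{|U|}\int_{U^r}w,\qquad\qquad \tau_n=\frac{\kappa(f)}{r!}\,n^{r-1}\ell_n .
\end{equation}
Since $\omega$ is bounded, $\kappa(f)<\infty$. Also $\kappa(f)>0$, since otherwise $f$ would not depend on $y$ and would, by symmetry, have depth less than $r$.

Finally, for $2\le s\le r$ let $f_s$ be the average of $f$ over all $x_S$ with $S\not\subseteq[s]$, and let $\bar f_s$ be the average of $f_s$ over $x_{[s]}$. We say that $f$ has a \emph{main effect at level $s$} if $\|f_s-\bar f_s\|_2>0$.

\section{Approximation and Main Results}\label{sec:main}
Our approximation has two steps. First, we draw the latent variables $\tilde X$ of $f$ on an auxiliary set of $K$ vertices. We use these vertices as $K$ blocks of equal length, with connection tensor
\begin{equation}\label{eq:Q}
\mathbf Q_{b_1\dots b_m}=f\big(\tilde X[\{b_1,\dots,b_m\}]\big)\quad\text{for distinct }b_1,\dots,b_m,
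\end{equation}
and all other entries zero. Second, we smooth the boundaries between blocks. The following theorem, together with its proof, shows that this procedure is optimal to first order.

\begin{thm}[Main Result]\label{thm:main}
Let $f$ have depth $r\ge2$, and let $\lambda_n\to\infty$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $f$ is a step hypergraphon;
\item[(ii)] $f$ is $C^\infty$ on the closed cube and $0<f<1$;
\item[(iii)] $f$ is Lipschitz, $0<f<1$, and $\omega=1$ a.e.
\end{enumerate}
Then for every $\varepsilon\in(0,1)$, both $\log L_n(f,\varepsilon)$ and $\log K_n(f,\varepsilon)$ equal
\[
(1+o(1))\,\frac{\kappa(f)}{r!}\,n^{r-1}\ell_n .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce the problem to block models.
\begin{lemma}[Blocks and Smoothness]\label{lem:smooth}
For every $g\in\SLH(m,L)$ there is a block model $g'$ with $\lceil Ln^{m+1}\rceil$ blocks and $\TV(P_g,P_{g'})\le1/n$. For every block model $g$ with $K$ equal blocks there is $g'\in\SLH(m,mKn^2)$ with $\TV(P_g,P_{g'})\le1/n$.
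\end{lemma}
The number of blocks needed in \eqref{eq:Q} is governed by the information densities
\[
\imath_V=\log\frac{\P(\A\mid X[V])}{\P(\A)},\qquad\emptyset\ne V\subseteq[n].
\]
\begin{lemma}[Covering]\label{lem:cover}
For any $f$ and any $\tau\ge0$, the random block model $g$ in \eqref{eq:Q} with $K=n^3\lceil n^3e^\tau\rceil$ satisfies
\[
\E\,\TV(P_f,P_g)\le\P\big(\max\nolimits_V\imath_V/|V|>\tau\big)+2/n .
\]
\end{lemma}
\begin{lemma}[Information per Vertex]\label{lem:info}
Let $\gamma>0$. In each of the following cases, $\max_V\imath_V/|V|\le\tau$ w.h.p.
\begin{enumerate}
\item[(a)] $f$ and $\rho_n$ are arbitrary, and $\tau=d_n+2\log n$.
\item[(b)] $f$ is Lipschitz of depth $r\ge2$, $0<f<1$, $\lambda_n\to\infty$, and $\tau=(1+\gamma)n^{r-1}\ell_n/r!$.
\item[(c)] The hypotheses of Theorem~\ref{thm:main} hold, and $\tau=(1+\gamma)\tau_n$.
\end{enumerate}
\end{lemma}
Since $\tau_n\ge cn$, additive terms of order $\log n$ are negligible. The three lemmas therefore bound $\log K_n$ and $\log L_n$ by $(1+\gamma+o(1))\tau_n$. For the converse we use the next lemma.
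\begin{lemma}[Lower Bound]\label{lem:lower}
Let $f$ have depth $r\ge2$, let $\lambda_n\to\infty$, and let $\gamma\in(0,1)$. If $f$ is step or Lipschitz, then $\TV(P_f,P_g)\to1$ uniformly over block models $g$ with $\log K\le(1-\gamma)\tau_n$. For arbitrary $f$, the same holds for $\log K\le cn^{r-1}$, with some $c=c(f)>0$.
\end{lemma}
With the first part of Lemma~\ref{lem:smooth}, this bounds $\log K_n$ and $\log L_n$ below by $(1-\gamma-o(1))\tau_n$. Letting $\gamma\to0$ proves the theorem. The lemmas are proved in Appendix~\ref{sec:proofs}.
\end{proof}

We next drop the regularity of $f$, and then the condition $\lambda_n\to\infty$.

\begin{thm}[General Targets and Sparsities]\label{thm:all}
Fix $\varepsilon\in(0,1)$ and a hypergraphon $f$ of depth $r\ge2$. Write $L_n=L_n(f,\varepsilon)$. The following hold for large $n$.
\begin{enumerate}
\item[(a)] We always have $\log L_n\le d_n+C\log n$.
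\item[(b)] If $\lambda_n\to\infty$, then $\log L_n\ge cn^{r-1}$.
\item[(c)] If $f$ has main effects at the levels $2,\dots,r$ and $d_n/\log n\to\infty$, then
\[
\log L_n\asymp\begin{cases}n^{r-1}\min(1,\lambda_n)&\text{if $f$ is step,}\\ n^{r-1}\log(1+\lambda_n)&\text{if $f$ is Lipschitz and }0<f<1.\end{cases}
\]
\end{enumerate}
In particular, for $f$ as in (c), $L_n=n^{O(1)}$ if and only if $d_n=O(\log n)$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Parts (a) and (b) follow from Lemmas~\ref{lem:smooth}--\ref{lem:lower}. For (c), pass to a subsequence along which $\lambda_n$ diverges or is bounded. If it diverges, the same lemmas apply. If it is bounded, both expressions have order $d_n$, and (a) gives the upper bound. The lower bound comes from the following lemma.
\begin{lemma}[Sparse Lower Bound]\label{lem:sparse}
Let $f$ have a main effect at level $s$, and let $\rho^2n^{2m-s}\to\infty$. For some $c>0$, $\TV(P_f,P_g)\to1$ uniformly over block models $g$ with $\log K\le c\min(n^{s-1},d_n)$.
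\end{lemma}
Take the largest $s\in\{2,\dots,r\}$ with $n^{s-2}\le d_n$. Along a further subsequence, $s$ is constant. Then $d_n\le Cn^{s-1}$ and $\rho^2n^{2m-s}=d_n^2n^{2-s}\ge d_n\to\infty$. Lemmas~\ref{lem:sparse} and~\ref{lem:smooth} give $\log L_n\ge cd_n-C\log n$, which proves (c). The last assertion follows from (a), and from (c) along subsequences.
\end{proof}

The tests behind these lower bounds depend on $g$. A statistician who wants to check the simple model needs one test for the entire class. The corresponding risk is
\[
\mathcal R_n(f,L)=\inf_\phi\Big\{\sup_{g\in\SLH(m,L)}\E_g\phi+\E_f(1-\phi)\Big\},
\]
where $\phi$ ranges over $[0,1]$-valued functions of $\A$. Its threshold is far lower.

\begin{thm}[Testing Simplicity]\label{thm:test}
Let $f$ be Lipschitz. Then $\mathcal R_n(f,L)\ge1-Cn^2/L$ for all $L$ and $\rho_n$. Conversely, suppose that $f$ has a main effect at some level $s$ with $\rho_nn^{m-s}/\log n\to\infty$. Then $\mathcal R_n(f,L)\to0$ whenever $L=o(n^2)$.
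\end{thm}
The proof is given in Appendix~\ref{sec:proofs}.

\begin{remark}
The asymptotics in Theorem~\ref{thm:main} do not depend on $\varepsilon$, so the optimal distance falls from one to zero within a window of width $o(\tau_n)$ in $\log L$. For a Lipschitz target and $n^2\ll L\le e^{(1-\gamma)\tau_n}$, every law from $\SLH(m,L)$ is asymptotically singular to $P_f$. Yet the proof of Theorem~\ref{thm:test} gives a mixture of these laws that is indistinguishable from $P_f$.
\end{remark}
\begin{remark}
Vector-valued positions do not help. Suppose that the vertices have i.i.d.\ positions in $[0,1]^D$, and that the hyperedges are conditionally independent with an $L$-Lipschitz link. The proof of Lemma~\ref{lem:smooth} replaces this model by one with $\lceil Ln^{m+1}\rceil^D$ blocks. By Lemma~\ref{lem:lower}, imitating a dense Lipschitz target with $L=n^{O(1)}$ then requires $D\ge cn^{r-1}$.
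\end{remark}

\section{Algorithm}
The tensor \eqref{eq:Q} has exponentially many entries. For step or Lipschitz $f$ we now give a deterministic block model whose entries can be computed in polynomial time, with one evaluation of $f$. Fix a prime $p\in[n^{3m},2n^{3m}]$. Encode each nonempty subset of $[n^3]$ of size at most $r$ as a distinct element of $\mathbb F_p$, by listing its members as digits in base $n^3+1$. This is possible for large $n$.
\begin{enumerate}
\item A block is a pair $(\nu,\pi)$, where $\nu\in[n^3]$ is a \emph{name} and $\pi$ is a polynomial over $\mathbb F_p$ of degree less than $n^{r-1}$. All blocks have equal length.
\item Suppose that $m$ blocks with distinct names are given. For each nonempty set $S$ of at most $r$ of them, take the member with the smallest name. Evaluate its polynomial at the code of the set of names in $S$, and divide the result by $p$ to obtain $\hat X_S\in[0,1)$.
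\item Return $f(\hat X)$. If two names coincide, return $0$.
\end{enumerate}

\noindent\textbf{Guarantee}: The $n$ vertices receive distinct names with probability at least $1-1/n$. Each polynomial is then evaluated at no more than $\sum_{j<r}\binom{n-1}{j}\le n^{r-1}$ distinct points. By polynomial interpolation, the $\hat X_S$ are independent and uniform on $\{0,1/p,\dots,(p-1)/p\}$. This is the device of \citet{joffe}. Coupling $\hat X_S$ with $\lfloor pX_S\rfloor/p$ gives a total variation error of at most $1/n+Cn^m/p=O(1/n)$. The model has $\log K=O(n^{r-1}\log n)$. By Lemma~\ref{lem:lower}, this is optimal up to a constant factor for every non-simple Lipschitz $f$ when $\lambda_n\ge n^c$.

\section{Examples}
In the first three examples $m=3$, $r=2$ and $n\rho_n\to\infty$. If $\int w(x,x')\,dx'$ does not depend on $x$, then $U=[0,1]$ is optimal in \eqref{eq:kappa}.

\medskip\noindent\textbf{Triangles of a random graph}: For $f=\prod_{i<j}1\{x_{ij}\le p\}$ with $p\in(0,1)$, we have $w=\mathsf h(p)$. Hence $\log L_n\sim n\,\mathsf h(p)/2$.

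\medskip\noindent\textbf{A latent block model on pairs}: The misspecified experiment of \citet[Section~6]{bala} has $k$ equal communities, and latent edges with probability $p_1$ within and $q_1$ between them. The hypergraphon equals $p_2$ on latent triangles and $q_2$ elsewhere. For $p_1,q_1\in(0,1)$ and $p_2\ne q_2$,
\[
\log L_n\sim\frac n{2k}\big(\mathsf h(p_1)+(k-1)\mathsf h(q_1)\big).
\]
The price does not depend on the size of $|p_2-q_2|$.

\medskip\noindent\textbf{A core}: Multiply the first example by $\prod_i1\{x_i\le a\}$, where $a\in(0,1)$. Then $\int w=a^2\mathsf h(p)$, but $\kappa(f)=a\,\mathsf h(p)$. Vertices outside the core cannot share the cost of storing its pairs.

\medskip\noindent\textbf{A logistic model}: Let $f=(1+\exp(-\sum_{|S|\le r}x_S))^{-1}$ with $2\le r<m$. Then $\omega=1$ and all main effects are present. For $\rho_n=1$ we get $\log L_n\sim\frac{m-r}{2\,r!}\,n^{r-1}\log n$. When $m=3$, this reads $L_n=n^{(1/4+o(1))n}$.

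\section{Discussion}
We have quantified the approximation of general hypergraphons by simple ones, and found that it is exponentially expensive except at low degrees. Three questions are left open.

\medskip\noindent\textbf{The sparse constant}: For bounded $\lambda_n$ we determine only the order of $\log L_n$, and only when main effects are present. The deepest variables cannot then be read from the data, so \eqref{eq:Q} need not give the optimal constant.

\medskip\noindent\textbf{Flat Lipschitz targets}: Suppose that $0<f<1$, that $f$ is merely Lipschitz, and that $\omega=0$ on a set of positive measure. Our bounds then place the constant that replaces $\kappa(f)$ in Theorem~\ref{thm:main} between $\kappa(f)$ and $1$.

\medskip\noindent\textbf{Intermediate depth}: One may approximate a target of depth $r$ by hypergraphons of depth $s$, where $1<s<r$. We expect $n^{r-s}$ to take the place of $n^{r-1}$.

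\appendix
\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}
We use the following fact repeatedly. Consider an average, over all subsets of a fixed size of a growing ground set, of terms with bounded second moments. If terms indexed by disjoint subsets are independent, then by Chebyshev's inequality the average differs from its mean by $o_P(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For the first claim, replace each coordinate by the midpoint of its cell in a partition into $\lceil Ln^{m+1}\rceil$ equal cells. Each hyperedge probability moves by at most $n^{-m-1}$, and we couple the hyperedges one by one.

For the second claim, extend $g$ to $\mathbb R^m$ by projecting each coordinate onto $[0,1]$. Let $g'(x)$ be its average over the cube of side $t=1/(Kn^2)$ centered at $x$. Then $g'$ is symmetric and is $t^{-1}$-Lipschitz in each coordinate. The two probability tensors agree unless some $X_i$ lies within $t/2$ of a boundary between blocks. That event has probability at most $nKt=1/n$.
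\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $M=\lceil n^3e^\tau\rceil$, and identify the blocks with $[n^3]\times[M]$. Vertex $i$ receives a uniform block $(\nu_i,\mu_i)$. The $\nu_i$ are distinct with probability at least $1-1/n$. By convexity of $\TV$, at a cost of $1/n$ we may fix distinct $\nu_1,\dots,\nu_n$.

Write $P(a)=\P(\A=a)$, and let $P(a\mid x)$ and $P(a\mid x[V])$ be its conditional versions under $f$. Put $X^\mu_S=\tilde X_{\{(\nu_i,\mu_i):i\in S\}}$. Given $\tilde X$, the block model has law
\[
Q(a)=M^{-n}\sum_{\mu\in[M]^n}P(a\mid X^\mu).
\]
Each $X^\mu$ has the law of $X$. If $\mu$ and $\mu'$ agree exactly on $V$, then $X^\mu[V]=X^{\mu'}[V]$, and all their other coordinates are independent.

Let $\varphi_a(x)=P(a\mid x)$ if $P(a\mid x[V])\le e^{|V|\tau}P(a)$ for all $V\neq\emptyset$, and let $\varphi_a(x)=0$ otherwise. Put $Q'(a)=M^{-n}\sum_\mu\varphi_a(X^\mu)$ and $\eta=\P(\max_V\imath_V/|V|>\tau)$. Then $Q'\le Q$, $\E Q=P$, and
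\[
\sum_a\E\big(Q(a)-Q'(a)\big)=\sum_a\big(P(a)-\E Q'(a)\big)=\eta .
\]
Pairs $(\mu,\mu')$ with $V=\emptyset$ contribute nothing to the variance of $Q'(a)$. A given $V\ne\emptyset$ occurs for at most a fraction $M^{-|V|}$ of the pairs, and for these
\[
\E\,\varphi_a(X^\mu)\varphi_a(X^{\mu'})\le\E\,\varphi_a(X)P(a\mid X[V])\le e^{|V|\tau}P(a)^2 .
\]
Hence $\operatorname{Var}Q'(a)\le((1+e^\tau/M)^n-1)P(a)^2\le2n^{-2}P(a)^2$. It follows that $\E\sum_a|Q(a)-P(a)|\le2\eta+\sqrt2/n$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Markov's inequality and the bound $\sum_{V\ne\emptyset}n^{-2|V|}\le2/n$ give the following principle:
\begin{equation}\label{eq:union}
\text{if }\E e^{\zeta_V}\le1\text{ for all }V\ne\emptyset,\text{ then w.h.p. }\zeta_V\le2|V|\log n\text{ for all }V\ne\emptyset.
\end{equation}

\noindent\textbf{Part (a)}: Split $\A$ into the entries $\A'$ on hyperedges that meet $V$ and the remaining entries $\A''$. Since $\A''$ is independent of $X[V]$,
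\[
e^{\imath_V}=\frac{\P(\A'\mid\A'',X[V])}{\P(\A'\mid\A'')}\le\frac{\rho^{\|\A'\|_1}}{\P(\A'\mid\A'')}.
\]
Thus $\E e^{\imath_V}\le\sum_{a'}\rho^{\|a'\|_1}\le(1+\rho)^{|V|n^{m-1}}\le e^{|V|d_n}$, and \eqref{eq:union} applies.

\medskip\noindent\textbf{Reduction to a volume bound}: The other parts use a local prior mass argument, as in \citet{clarke} and \citet{haussler}. Let $Z$ consist of the latent variables outside $X[V]$, and let $\jmath_V=\log(\P(\A\mid X)/\P(\A\mid Z))$. Since $Z$ and $X[V]$ are independent,
\[
\E e^{\imath_V-\jmath_V}\le\sum_{a:P(a)>0}\frac{\E P(a\mid X[V])\;\E P(a\mid Z)}{P(a)}=1.
\]
So by \eqref{eq:union} it is enough to bound $\jmath_V$. Let $B=B(X)$ be any set, of positive measure, of alternative values $x'$ for $X[V]$. Restricting the integral that defines $\P(\A\mid Z)$ to $B$ and applying Jensen's inequality gives
\begin{equation}\label{eq:vol}
\jmath_V\le\log\frac1{|B|}+\log\Gamma_V,\qquad\Gamma_V=\frac1{|B|}\int_B\frac{P(\A\mid X)}{P(\A\mid x',Z)}\,dx'.
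\end{equation}
Put $\Omega_V=\sum_{R\in\binom Vr}\omega(X[R])$. Note that $V$ has at most $C|V|n^{r-2}$ nonempty subsets of size less than $r$.

\medskip\noindent\textbf{Step targets}: Define $B$ by two conditions. For $|S|<r$, the value $x'_S$ lies in the same interval as $X_S$. For $|R|=r$, we have $f(u_R,x'_R,\cdot)=f(u_R,X_R,\cdot)$. Change the coordinates on $r$-sets first, one at a time, and then the others. None of these changes affects $\F$, so $\Gamma_V=1$. Moreover $\log(1/|B|)\le\Omega_V+C|V|n^{r-2}$. Lemma~\ref{lem:dense} below now gives (c) in case (i).

\medskip\noindent\textbf{Lipschitz targets}: Let $\delta=\lambda_n^{-1/2}=e^{-\ell_n}$, and define $B$ by $|x'_S-X_S|\le\delta$ for all $S\subseteq V$. The tensor $\F'$ built from $(x',Z)$ satisfies $|\F'_e-\F_e|\le C\delta$, and it differs from $\F$ only on hyperedges that meet $V$. Since $f$ is bounded away from $0$ and $1$,
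\[
\E\Big[\frac{P(\A\mid X)}{P(\A\mid x',Z)}\,\Big|\,X\Big]=\prod_e\Big(1+\frac{\rho(\F_e-\F_e')^2}{\F'_e(1-\rho\F'_e)}\Big)\le e^{C|V|n^{m-1}\rho\delta^2}=e^{C|V|n^{r-1}}.
\]
By \eqref{eq:union}, w.h.p.\ $\log\Gamma_V\le C|V|n^{r-1}$ for all $V$. This is negligible because $\ell_n\to\infty$. Also $\log(1/|B|)\le|V|(n^{r-1}/r!+Cn^{r-2})\ell_n$. This proves (b). It also proves (c) in case (iii), where $\kappa(f)=1$.

\medskip\noindent\textbf{Smooth targets}: For fixed $u$, the set $\{y:\omega(u,y)=0\}$ equals $\{y:\partial_yf(u,y,\cdot)\equiv0\}$, and it has only countably many isolated points. At each of its other points, all derivatives of $f(u,\cdot,v)$ vanish for every $v$, by Rolle's theorem. Fix an integer $k$. By Taylor's theorem, almost surely every $R$ with $\omega(X[R])=0$ satisfies
\[
\sup_v|f(u_R,y',v)-f(u_R,X_R,v)|\le C_k|y'-X_R|^k\quad\text{for all }y'.
\]
Enlarge the previous set $B$ by allowing $|x'_R-X_R|\le\delta^{1/k}$ for these $R$. Changing these coordinates first shows that $|\F'_e-\F_e|\le C_k'\delta$. The bound on $\Gamma_V$ therefore persists, with a constant depending on $k$. Now
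\[
\log(1/|B|)\le\big(\Omega_V+|V|n^{r-1}/k+C|V|n^{r-2}\big)\ell_n .
\]
Taking $k$ large and applying Lemma~\ref{lem:dense} proves (c) in case (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We show that two disjoint parts of the hypergraph both nearly determine one long message. In a block model, all that these parts share is a short list of labels.

Let $\beta=1/\log\lambda_n$. Fix disjoint sets $T_1,T_2\subset[n]$ of size $\lfloor\beta n\rfloor$, and let $W$ be the set of remaining vertices. Put $N=\binom{\lfloor\beta n\rfloor}{m-r}$. Then $\beta\to0$, $\beta n\to\infty$, and $\rho N\asymp\beta^{m-r}\lambda_n\to\infty$. For $V\subseteq W$ and $j=1,2$, let
\[
\A^{V,j}=\big(\A_{R\cup T}:\ R\in\tbinom Vr,\ T\in\tbinom{T_j}{m-r}\big).
\]
We have $\F_{R\cup T}=f(u_R,X_R,v_T)$, where $v_T$ consists of the $X_S$ with $S\subseteq R\cup T$ and $S\cap T\ne\emptyset$. For fixed $R$, the family $(v_T)$ is independent of $X[R]$, and members indexed by disjoint sets are independent.

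Fix $U\subseteq[0,1]$ with $|U|>0$, and let $\mathcal V=\{i\in W:X_i\in U\}$. The message is $Y=(Y_R)_{R\in\binom{\mathcal V}r}$, where each symbol $Y_R$ is a finitely valued function of $X[R]$. We now define the symbols, together with side information $\Xi$, so that
\begin{equation}\label{eq:decode}
\begin{gathered}
H(\Xi)=o(n^r\ell_n),\quad\text{and for $j=1,2$ and each }R\in\tbinom Wr,\\
Y_R\text{ can be recovered from }\Xi\text{ and }\A^{R,j}\text{ with error probability }p_n\to0.
\end{gathered}
\end{equation}
When $f$ is treated as an arbitrary hypergraphon, we set $\ell_n=1$ and $U=[0,1]$.

\medskip\noindent\textbf{Symbols for step and arbitrary targets}: For a step function $\psi(v)$, put $\theta(u,y)=\int f(u,y,v)\psi(v)\,dv$.

If $f$ is step, it has finitely many distinct sections $f(u,y,\cdot)$. Choose $\psi$ so that they give distinct values of $\theta$, and let $Y_R=\theta(X[R])$. Then $-\log\P(Y_R\mid u_R)=\omega(X[R])$.

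If $f$ is arbitrary, use a countable family of step functions that is dense in $L^2$. For some $\psi$ in this family, $\theta$ is not a.e.\ a function of $u$. Hence there is a number $t$, not an atom of the law of $\theta$, such that $Y_R=1\{\theta(X[R])>t\}$ is not a.s.\ a function of $u_R$. Then $-\log\P(Y_R\mid u_R)$ has positive mean and finite variance.

In both cases let $\Xi$ record, for every $S$ with $|S|\le r$ that meets $T_1\cup T_2$, which interval of the partition for $\psi$ contains $X_S$. Then $H(\Xi)\le C\beta n^r$. Given $X[R]$, the statistic $(\rho N)^{-1}\sum_T\A_{R\cup T}\psi(v_T)$ has mean $\theta(X[R])$ and variance $O(1/(\rho N)+1/(\beta n))$. Rounding it to the nearest value of $\theta$, or comparing it with $t$, gives \eqref{eq:decode}.

\medskip\noindent\textbf{Symbols for Lipschitz targets}: Fix $\eta\in(0,1)$. Let $\delta=e^{-\ell_n}$, $q=\lceil\delta^{\eta-1}\rceil$, and $Y_R=\omega(X[R])\lceil qX_R\rceil$. Then
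\[
-\log\P(Y_R\mid u_R)\ge(1-\eta)\,\ell_n\,\omega(X[R]).
\]
Let $\Xi$ record, to precision $\delta$, every $X_S$ with $|S|\le r$ and $S\notin\binom Wr$. For $R\in\binom Wr$, let it record $\omega(X[R])$ and the cell containing $X_R$ in a partition of $[0,1]$ into $\lceil\ell_n\rceil$ equal cells. Then
\[
H(\Xi)\le C(n^{r-1}+\beta n^r)\ell_n+n^r\log(2\lceil\ell_n\rceil)=o(n^r\ell_n).
\]
Fix $R$ and write $(u,y)=X[R]$. Only the case $\omega(u,y)=1$ needs decoding. Let $\tilde u$ and $\tilde v_T$ be the recorded approximations. Choose $\hat y$ to minimize $\sum_T(\A_{R\cup T}/\rho-f(\tilde u,y',\tilde v_T))^2$ over $y'$ in a $\delta$-grid of the recorded cell. There are $O(1/\delta)$ candidates, and one of them is uniformly within $C\delta$ of the true means. Apply Lemma~\ref{lem:ls}, given $X$, with $x=2\ell_n$, and then undo the rounding. With probability $1-O(\delta)$,
\begin{equation}\label{eq:fit}
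\frac1N\sum_T\big(f(u,\hat y,v_T)-f(u,y,v_T)\big)^2\le C\delta^2+\frac{C\ell_n}{\rho N}\le C\delta^2\ell_n^m .
\end{equation}
Since $\omega(u,y)=1$, there is $c_0=c_0(u,y)>0$ such that the set
\[
\{v:\ |f(u,y',v)-f(u,y,v)|\ge c_0|y'-y|\text{ whenever }|y'-y|\le c_0\}
\]
has measure greater than $c_0$. Given $(u,y)$, w.h.p.\ at least $c_0N$ of the $v_T$ lie in this set. Also $|\hat y-y|\le1/\ell_n\le c_0$ for large $n$. The left side of \eqref{eq:fit} is then at least $c_0^3|\hat y-y|^2$. As $q\delta\ell_n^{m/2}\to0$, we conclude that $q|\hat y-y|\to0$ in probability on the event $\omega(u,y)=1$. Since $y$ is uniform, the probability that $\omega(u,y)=1$ and $\lceil q\hat y\rceil\ne\lceil qy\rceil$ tends to zero. This gives \eqref{eq:decode}.

\medskip\noindent\textbf{Entropy of the message}: In every case a symbol takes at most $e^{C\ell_n}$ values. Fano's inequality, applied symbol by symbol, gives
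\[
H(Y\mid\mathcal V,\A^{\mathcal V,j})\le H(\Xi)+n^r\big(\mathsf h(p_n)+Cp_n\ell_n\big)=o(n^r\ell_n).
\]
Let $\mathcal F$ be generated by the $X_S$ with $|S|<r$. It determines $\mathcal V$, and the symbols are independent given $\mathcal F$. Fix $\eta\in(0,1/2)$, equal to the one above in the Lipschitz case. By the Markov and Chebyshev inequalities there is $b=o(n^r\ell_n)$ such that w.h.p.
\begin{equation}\label{eq:typ}
|\mathcal V|\le(1+\eta)|U|n,\qquad\P(Y\mid\mathcal F)\le e^{-I},\qquad\P(Y\mid\mathcal V,\A^{\mathcal V,j})\ge e^{-b}\quad(j=1,2).
\end{equation}
Here $I=(1-2\eta)\frac{n^r\ell_n}{r!}\int_{U^r}w$ for step or Lipschitz $f$, and $I=c'n^r$ with $c'>0$ for arbitrary $f$.

\medskip\noindent\textbf{The test}: For $V\subseteq W$ and a possible message $\alpha$, let $\mathcal D_j(V,\alpha)$ be the set of hypergraphs $a$ for which
\[
\P(Y=\alpha\mid\mathcal V=V,\ \A^{V,j}=a^{V,j})
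\]
is defined and is at least $e^{-b}$. For fixed $V$ and $j$, each hypergraph belongs to at most $e^b$ of these sets.

Let $g$ be a block model with $K$ blocks. For $z\in[K]^V$, let $Q_z$ be its law given that the vertices of $V$ have labels $z$. Then $\sum_\alpha Q_z(\mathcal D_j(V,\alpha))\le e^b$. Call $\alpha$ \emph{heavy} for $V$ if $Q_z(\mathcal D_2(V,\alpha))>e^{-b-n}$ for some $z$. At most $K^{|V|}e^{2b+n}$ messages are heavy for $V$. Define
\[
\mathcal E=\bigcup_{V\subseteq W}\ \bigcup_{\alpha\text{ not heavy for }V}\mathcal D_1(V,\alpha)\cap\mathcal D_2(V,\alpha).
\]
Under $Q_z$, the arrays $\A^{V,1}$ and $\A^{V,2}$ are independent. The inner union therefore has $Q_z$-probability at most $e^b\cdot e^{-b-n}$. Hence $P_g(\mathcal E)\le2^ne^{-n}$.

Under $f$, the sample lies in $\mathcal E$ whenever \eqref{eq:typ} holds and $Y$ is not heavy for $\mathcal V$. Conditioning on $\mathcal F$ and counting heavy messages gives
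\[
P_f(\mathcal E)\ge1-o(1)-K^{(1+\eta)|U|n}e^{2b+n-I},
\]
where the $o(1)$ does not depend on $g$. Since $r\ge2$, we have $2b+n=o(n^r\ell_n)$. For step or Lipschitz $f$, take $U$ nearly optimal in \eqref{eq:kappa} and $\eta$ small. The last term then tends to zero when $\log K\le(1-\gamma)\tau_n$. For arbitrary $f$, it does so when $\log K\le c'n^{r-1}/2$.
\end{proof}

The last two proofs use the normalized collapse of a tensor to level $s$,
\[
(\Pi\F)_S=\binom{n-s}{m-s}^{-1}\sum_{e\supset S}\F_e,\qquad S\in\tbinom{[n]}s .
\]
Inner products and squared norms of collapsed tensors are averages over $S$.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For a labeling $z\in[K]^n$, let $\G^z$ be the tensor of values of $g$. Let $\mathsf S_1$ be the average of $\A_e\A_{e'}/\rho^2$ over the pairs with $|e\cap e'|=s$, and let
\[
\mathsf S_2=\max_z\big\{2\langle\Pi\A/\rho,\Pi\G^z\rangle-\|\Pi\G^z\|^2\big\}.
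\]
Under any hypergraphon, $\mathsf S_1$ has conditional mean $\|\Pi\F\|^2+O(1/n)$ given $X$. Only two pairs that share a hyperedge can be conditionally correlated. Counting those that share two hyperedges and those that share one, the conditional variance is
\[
O\big((\rho^2n^{2m-s})^{-1}+(\rho n^m)^{-1}\big)=o(1).
\]
Note also that for any tensor $\mathbf B$, $\langle\Pi\mathbf B,\Pi\G^z\rangle$ is the average over $e$ of $c^z_e\mathbf B_e$. Here $c_e^z\in[0,1]$ is the average of $(\Pi\G^z)_S$ over $S\subset e$.

\medskip\noindent\textbf{Under $g$}: Let $z$ be the true labeling. Then $\mathsf S_1=\|\Pi\G^z\|^2+o_P(1)$, and Chebyshev's inequality gives $\mathsf S_2\ge\|\Pi\G^z\|^2-o_P(1)$. So $\mathsf S_1-\mathsf S_2\le o_P(1)$, uniformly in $g$.

\medskip\noindent\textbf{Under $f$}: Let $\bar\F=\E[\F\mid(X_S)_{|S|<s}]$. If $|e\cap e'|=s$, then $\E\F_e\F_{e'}=\|f_s\|_2^2$ and $\E\bar\F_e\bar\F_{e'}=\|\bar f_s\|_2^2$. Hence
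\[
\mathsf S_1=\|f_s\|_2^2+o_P(1),\qquad\|\Pi\bar\F\|^2=\|\bar f_s\|_2^2+o_P(1).
\]
Put $\Delta=\|f_s\|_2^2-\|\bar f_s\|_2^2>0$. Completing the square gives
\[
\mathsf S_2\le\|\Pi\bar\F\|^2+2\max_z\langle\Pi(\A/\rho-\F),\Pi\G^z\rangle+2\max_z\langle\Pi(\F-\bar\F),\Pi\G^z\rangle .
\]
Fix $z$. By Bernstein's inequality, the first inner product exceeds $\Delta/8$ with probability at most $e^{-c_1\rho n^m}$. For the second, condition on $(X_S)_{|S|<s}$. There are at most $n^j$ variables $X_S$ with $|S|=j\ge s$, and each can change it by $O(n^{-j})$. By McDiarmid's inequality, it exceeds $\Delta/8$ with probability at most $e^{-c_1n^s}$. If $\log K\le\frac{c_1}2\min(n^{s-1},d_n)$, a union bound over the $K^n$ labelings gives $\mathsf S_1-\mathsf S_2\ge\Delta/2-o_P(1)$.

The event $\{\mathsf S_1-\mathsf S_2>\Delta/4\}$ therefore separates the two laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
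\textbf{Impossibility}: Let $N\ge1$ be an integer. Let $\chi$ be the trapezoidal function that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. For $2\le j<m$ and $c\in\{0,\dots,N\}^j$, let $\zeta_c$ be uniform on $[0,2]$. These variables are invariant under permutations of $c$ and are otherwise independent. Put
\[
\varphi_j(x_1,\dots,x_j)=\operatorname{dist}\Big(\sum_c\zeta_c\prod_{i=1}^j\chi(Nx_i-c_i),\ 2\mathbb Z\Big).
\]
Define a random simple hypergraphon $g$ by substituting $\varphi_{|S|}((x_i)_{i\in S})$ for $x_S$ in $f$, whenever $|S|\ge2$. Only boundedly many terms of the sum are nonzero near any point, so $g\in\SLH(m,C_0N)$.

With probability at least $1-2n^2/N$, all gaps $|X_i-X_{i'}|$ exceed $2/N$. Condition on such vertex positions. Different sets $S$ then involve disjoint families of the $\zeta_c$. Each sum contains a variable whose coefficient is exactly one, so it is uniform modulo $2$. The substituted values are thus independent and uniform on $[0,1]$. Hence the mixture $\E P_g$ satisfies $\TV(\E P_g,P_f)\le2n^2/N$. Taking $N=\lfloor L/C_0\rfloor$ proves the first claim, which is trivial when $L<C_0$.

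\medskip\noindent\textbf{Distances between vertices}: Our test compares neighborhoods, as \citet{zhang} do for graphon estimation. For $i\ne j$, let $\hat D(i,j)^2$ be the average of $\rho^{-2}((\Pi\A)_{S\cup\{i\}}-(\Pi\A)_{S\cup\{j\}})^2$ over the $(s-1)$-sets $S$ that avoid $i$ and $j$. For any hypergraphon $h$, define $h_s$ as we defined $f_s$, and put
\[
D_h(x,x')^2=\E\big[\big(h_s(X[S\cup\{i\}])-h_s(X[S\cup\{j\}])\big)^2\mid X_i=x,\ X_j=x'\big].
\]
Under $h$, and uniformly in $h$,
\begin{equation}\label{eq:dist}
\max_{i\ne j}|\hat D(i,j)-D_h(X_i,X_j)|=o_P(1).
\end{equation}
Indeed, for an $s$-set $S'$, a fixed deviation of $(\Pi\A)_{S'}/\rho$ from $(\Pi\F)_{S'}$ has probability at most $2e^{-c\rho n^{m-s}}$, by Bernstein's inequality. A fixed deviation of $(\Pi\F)_{S'}$ from $h_s(X[S'])$ has probability at most $2e^{-cn}$, by McDiarmid's inequality given $X[S']$. The same bound holds, given $X_i$ and $X_j$, for the deviation from $D_h(X_i,X_j)^2$ of the resulting average over $S$. A union bound gives \eqref{eq:dist}.

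For $g\in\SLH(m,L)$ we have $D_g(x,x')\le L|x-x'|$. For $f$, let $\mu_x$ be the conditional mean of $f_s(X[S\cup\{i\}])$ given $X[S]$ and $X_i=x$. Let $\sigma(x)^2$ be its conditional variance, averaged over $X[S]$. Conditional independence gives
\[
D_f(x,x')^2=\|\mu_x-\mu_{x'}\|_2^2+\sigma(x)^2+\sigma(x')^2 .
\]
Both $\mu_x$ and $\sigma(x)$ are continuous in $x$. The main effect ensures that $\sigma\not\equiv0$, so we may fix $\eta>0$ with $|\{\sigma>5\eta\}|>2\eta$.

\medskip\noindent\textbf{The test}: Let $T=[\lfloor\sqrt n\rfloor]$. For $i\notin T$, put $a_i=\min_{j\ne i}\hat D(i,j)$ and $b_i=\min_{j\in T}\hat D(i,j)$. Reject simplicity if both of the following hold:
\begin{enumerate}
\item[(I)] at least $\eta n$ vertices have $b_i>4\eta$;
\item[(II)] no vertex has both $b_i>2\eta$ and $a_i<\eta$.
\end{enumerate}
The largest gap in $[0,1]$ left by $(X_j)_{j\in T}$ is $o_P(1)$. Hence under $f$, uniformly in $i$,
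\[
\sigma(X_i)-o_P(1)\le a_i\le b_i\le\sqrt2\,\sigma(X_i)+o_P(1).
\]
So (I) and (II) hold w.h.p.

Under $g\in\SLH(m,L)$, the error in \eqref{eq:dist} is w.h.p.\ less than $\eta/2$. Condition on $(X_j)_{j\in T}$, and let $U=\{x:\min_{j\in T}D_g(x,X_j)>3\eta\}$. If $|U|<\eta/2$, then w.h.p.\ fewer than $\eta n$ vertices fall in $U$, and (I) fails. Otherwise, w.h.p.\ some $k\ge\eta n/4$ vertices outside $T$ fall in $U$, with conditionally i.i.d.\ positions. Divide $[0,1]$ into $J=\lceil2L/\eta\rceil=o(n^2)$ equal cells. By Maclaurin's inequality, the chance that these vertices occupy distinct cells is largest when all cells are equally likely. It is thus at most $\exp(-\binom k2/J)\to0$. Two vertices of $U$ in one cell have $a_i<\eta$ and $b_i>2\eta$, so (II) fails. All these bounds are uniform in $g$.
\end{proof}

\section{Auxiliary Results}
We use two standard inequalities \citep{boucheron}.
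\begin{itemize}
\item \emph{Bernstein}: if the $Z_i$ are independent and centered with $|Z_i|\le B$, then $|\sum_iZ_i|\le(2x\sum_i\E Z_i^2)^{1/2}+2Bx/3$ with probability at least $1-2e^{-x}$.
\item \emph{McDiarmid}: suppose that a function of independent variables changes by at most $c_i$ when its $i$-th argument changes. Then it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$.
\end{itemize}

\begin{lemma}\label{lem:dense}
Let $f$ be step or Lipschitz, of depth $r\ge2$, and let $\gamma>0$. W.h.p., every $V\subseteq[n]$ satisfies $\Omega_V\le(1+\gamma)\kappa(f)|V|n^{r-1}/r!$.
\end{lemma}
\begin{proof}
Condition on the vertex variables. Changing one $X_S$ with $|S|\ge2$ moves $\Omega_V$ by $O(n^{r-|S|})$, and the squares of these bounds sum to $O(n^{2r-2})$. By McDiarmid's inequality and a union bound over the $2^n$ sets, w.h.p.
\[
\Omega_V\le\sum_{R\in\binom Vr}w((X_i)_{i\in R})+n^{r-1/4}\quad\text{for all }V .
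\]
Let $w'\ge0$ be a symmetric step function, with intervals $I_1,\dots,I_k$, such that $\|w-w'\|_1\le\eta$. The sum of $|w-w'|$ over all $r$-sets of $[n]$ is at most $(\eta+o_P(1))n^r/r!$.

Suppose that $V$ has $n_a$ vertices in $I_a$. Then $n_a/n\le|I_a|+o_P(1)$, uniformly in $V$. Choose $U$ with $|U\cap I_a|=\min(n_a/n,|I_a|)$ for each $a$. Then $|U|\le|V|/n$, and
\[
\frac{r!}{n^r}\sum_{R\in\binom Vr}w'((X_i)_{i\in R})\le\int_{U^r}w'+o_P(1)\le\kappa(f)\frac{|V|}n+\eta+o_P(1).
\]
Since $\eta$ is arbitrary, $\Omega_V\le\kappa(f)|V|n^{r-1}/r!+o_P(n^r)$ uniformly in $V$. For any fixed $c>0$, this proves the claim for the sets with $|V|\ge cn$. For smaller sets use $\Omega_V\le\|\omega\|_\infty c^{r-1}|V|n^{r-1}/r!$, with $c$ chosen so that $\|\omega\|_\infty c^{r-1}\le\kappa(f)$.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $F\in[0,1]^N$, and let $A_t\sim\mathrm{Bernoulli}(\rho F_t)$ be independent. Let $\hat F$ minimize $\|A/\rho-F'\|_N$ over a finite set $\mathcal C\subset[0,1]^N$, where $\|\cdot\|_N$ is the root mean square. With probability at least $1-2|\mathcal C|e^{-x}$,
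\[
\|\hat F-F\|_N^2\le3\min_{F'\in\mathcal C}\|F'-F\|_N^2+\frac{24x}{\rho N}.
\]
\end{lemma}
\begin{proof}
Let $Z=A/\rho-F$. By Bernstein's inequality, with the stated probability every $F'\in\mathcal C$ satisfies
\[
|\langle Z,F'-F\rangle_N|\le\|F'-F\|_N\sqrt{\frac{2x}{\rho N}}+\frac{2x}{3\rho N}\le\frac14\|F'-F\|_N^2+\frac{3x}{\rho N}.
\]
Apply this bound to $\hat F$ and to $F'$ in the inequality $\|\hat F-F\|_N^2\le\|F'-F\|_N^2+2\langle Z,\hat F-F'\rangle_N$, and rearrange.
\end{proof}

\end{document}
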